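# The Update–Lookup–Storage Tradeoff of Location Management in Satellite Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—A location management system should send few updates, resolve a nearby terminal at a low cost, and occupy little onboard storage. We study how far these aims are compatible on a $D\times D$ torus of satellites, assuming that handovers occur between adjacent satellites and that each terminal is tracked separately. Let $\mu$ be the number of transmissions per handover, $\sigma$ the ratio of lookup cost to distance, and $s$ the number of records per terminal. For hard-state protocols, which use no timers, we determine the tradeoff up to constant factors. Provided that $\sigma$ exceeds an absolute constant, storage of order $1+\log D/\log\sigma$ is necessary and sufficient, and above this threshold the optimum satisfies $1+\mu=\Theta(1+\log D/\log(\sigma+s/\log D))$. Constant $\sigma$ and $\mu$ therefore require $D^{\Omega(1)}$ records, even for randomized protocols and straight-line motion. We then assume that every sojourn with a satellite lasts between $1$ and $\kappa$ slots. Under this assumption, a deterministic leasing protocol attains constant $\sigma$ and any $\mu\in(0,1]$ on arbitrary paths with $O(\mu^{-1}\log^2D\log 2\kappa)$ records. This is an exponential saving when $\kappa$ is polynomial in $D$. Finally, a lower bound for protocols with timers shows that the saving disappears when sojourns are unbounded.**

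***Index Terms*—Location management, Satellite networks, Distributed directories, Soft state, Lower bounds.**

## I. Introduction

Separating the identifier (ID) of a Mobile Terminal (MT) from its Network Address (NA) makes mobility a directory problem. The problem is acute for Low Earth Orbit Satellites (LEOSs), because even a motionless MT changes its serving satellite every few minutes. The survey [2] lists optimal update and resolution schemes among the needs of such networks, and systems such as [3] address the problem through protocol design.

He *et al.* [1] asked for a distributed resolution service that combines cheap updates with prompt lookups under limited onboard storage. They proposed that each LEOS learn which mappings to cache and refer its misses to a Geostationary Earth Orbit Satellite (GEOS). Their model charges a fixed price per slot for each replica. It leaves open how much signalling is inherently needed to place, refresh and withdraw location records. This is the question studied here.

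On grids, two operating points are well known. The first is the hierarchy introduced by Awerbuch and Peleg [4] and developed for planar deployments in [5]–[7]. On a grid of side $D$, it provides lookups of cost proportional to distance, using $O(\log D)$ records and $O(\log D)$ transmissions per handover. The second is due to Sarkar and Gao [8]. Their differential forms support such lookups at a constant update cost, but the state of an individually identified target extends along its path. Last-encounter routing [9] also exploits traces left along the path, with an efficiency that depends on the mobility model.

Alon *et al.* [10] proved an $\Omega(\log n/\log\log n)$ lower bound on the competitive ratio of tracking in $n$-node hypercubes, expanders and graphs of large girth. That bound does not involve storage. To our knowledge, it has been unknown whether constant lookup and update overheads can coexist with small storage on a grid.

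The answer depends on how records are removed. Soft state [11] and leases [12] let records expire without a message. They have been compared with explicit removal in stochastic models [13], and timeouts already appear in [5]. We show that the choice changes the necessary storage exponentially. Our contributions, compared with earlier schemes in Table I, are the following.

1) We construct a directory that writes records only on the serving satellite. Removing old records by batched sweeps gives a family of hard-state protocols spanning the two known operating points.
2) We prove that this family is optimal up to constant factors. In particular, the logarithmic update cost of the hierarchy is unavoidable for hard state at constant lookup overhead and logarithmic storage.
3) For sojourns of $1$ to $\kappa$ slots, we give a leasing rule that makes the update cost an arbitrarily small constant, with storage polylogarithmic in $D$ and $\kappa$. It needs no prediction of the path.
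4) We extend the lower bound to protocols with timers. For sufficiently large constant overheads, this determines the optimal storage up to a fixed power for every $\kappa$.

TABLE I. Schemes whose lookup cost is proportional to distance

| Scheme | Transmissions per handover | Records per MT |
|---|---|---|
| Hierarchy [4], [6], [7] | $O(\log D)$ | $O(\log D)$ |
| Differential forms [8] | $O(1)$ | grows with the path |
| Sweeping, $2\le\beta\le D$ (optimal for hard state) | $\Theta(\log D/\log\beta)$ | $O(\beta\log D)$ |
| Leasing, sojourns in $[1,\kappa]$ | any $\mu\in(0,1]$ | $O(\mu^{-1}\log^2D\log2\kappa)$ |

Sections II and III set out the model and the problem. Section IV presents the protocols, Section V establishes their limits, and Section VI concludes. The lemmas are proved in the Appendix. Logarithms have base two unless another base is shown.

## II. System Overview

### A. System model

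The LEOSs form the torus $\mathbb Z_D^2$, where $D\ge4$, and each is linked to its four neighbors. Hop distance is denoted by $d(\cdot,\cdot)$. One transmission over one link costs one unit.

We also allow a remote server with unlimited storage, representing a GEOS or a ground center. It is linked to all LEOSs, and each message to or from it costs at least $D/2$. This reflects the fact that a GEOS link is longer than half a low orbit. Our protocols do not use the server, but our lower bounds permit it.

Time is slotted. A *trajectory* consists of serving LEOSs $u_0,\dots,u_N$, consecutive ones being adjacent, and their sojourn times. Each sojourn is an integer number of slots between $1$ and a known bound $\kappa$, where $\kappa=\infty$ is allowed. Handovers take place at the start of a slot. The trajectory is *straight* if $u_t=u_0+(t,0)$, which idealizes a motionless MT beneath an orbital plane.

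### B. Directory protocols

Records and messages are accounted for separately for each MT, so we consider a single MT. A LEOS is either in a unique *blank* state or holds a record. The serving LEOS is never blank.

Within a slot, messages travel in finitely many synchronous rounds, and none remains in flight at the end. A node acts on the basis of its coordinates, its state, its received messages, the clock and a shared random string $\omega$. The serving LEOS can also use the MT's memory of the past. A blank LEOS stays blank and silent until it receives a message or the MT attaches to it.

A protocol is *hard-state* if it does not use the clock and all its update activity is triggered by handovers. General protocols may discard records or send messages on timers.

Our lower bounds allow records and messages of any size, and count only the nonblank LEOSs. Our protocols use records and messages of $O(1)$ words, and count co-located records separately.

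### C. Binding resolution

A lookup is started by a source LEOS at the end of a slot and must deliver a message to the serving LEOS. Other nodes join only when contacted, and no records are changed. Its cost is the total cost of its messages.

Requiring only that the source learn the NA would give essentially the same problem, since the source could then send one packet along a shortest path. In our protocols a lookup is a single travelling packet, so its cost is also its latency in hops.

## III. Problem Formulation

### A. The three-way tradeoff

A protocol *achieves* $(\sigma,\mu,s)$ if the following hold on every trajectory fixed in advance:

$$\mathbb E[\text{cost of a lookup from }w]\le\sigma\,d(w,u),\tag{1}$$

$$\mathbb E[\text{number of records}]\le s,\tag{2}$$

$$\mathbb E[\text{total cost of update messages}]\le\mu N+C_0.\tag{3}$$

Here $u$ is the serving LEOS. Conditions (1) and (2) apply at the end of every slot, and (1) applies to every source $w$. The constant $C_0$ covers registration and does not depend on the trajectory. Update messages are all messages other than those of lookups.

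We call $\sigma\ge2$ the *stretch*, and we write

$$L=1+\frac{\log D}{\log\sigma},\qquad H=\sigma+\frac{s}{\log D}.\tag{4}$$

### B. Problem analysis

A short search cannot explore a large area. The directory must therefore keep records at many distance scales around the MT. In two dimensions, writing them can be free: the MT cannot travel far without crossing a row or column that a searcher can scan.

The expense lies in removal. A record becomes obsolete only when the MT is far from it. Deleting it requires a long journey, retaining it consumes storage, and giving it a timer risks expiry while it is still needed.

## IV. Trail Based Location Management

### A. Marking, sweeping and leasing

Fix an integer $a\ge2$, and set $r_k=a^k$ and $K=\lceil\log_aD\rceil$. For $0\le k<K$, the *level-$k$ lines* are the rows and columns whose index in $\{0,\dots,D-1\}$ is divisible by $r_k$.

A record contains the MT's ID, a level and the number of the handover at which it was written. The newest record of each level is *current*, and the others are *retired*. Registration counts as handover $0$ and places a record of each level on a nearest node of that level's lines.

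The lookup in Algorithm 1 combines last-encounter stamps [9] with the separator method for local search on grids [14].

> **Algorithm 1: Trail directory**
>
> **At handover $t$:** for each level $k$, write a level-$k$ record on $u_t$ if $u_t$ lies on a level-$k$ line and at least $r_k$ handovers have occurred since the previous level-$k$ write.
>
> **Lookup from $w$:** for $q=0,1,\dots,K-1$, make the following attempt.
> 1. Set $v\leftarrow w$.
> 2. For $k=q,q-1,\dots,0$, scan the level-$k$ lines within the square of half-side $6r_{k+1}$ about $v$. Move $v$ to the newest level-$k$ record found. If there is none, abandon the attempt.
> 3. Stop if $v$ serves the MT. After an unsuccessful attempt, return to $w$.

We complete this directory with either of two removal rules.

*Sweeping.* Fix an integer $h\ge1$. Split the levels into $G=\lceil K/h\rceil$ batches of at most $h$ consecutive levels. The records of a batch form a linked list in order of writing, and the MT remembers its newest entry. If $k$ is the highest level of the batch, then after every $r_k$ handovers a packet traverses the list and returns, deleting the retired records. This rule is hard-state.

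*Leasing.* Let $\kappa<\infty$, fix an integer $b\ge1$, and set $\Lambda=\lceil\log\kappa\rceil$. A lease of length $\theta$ granted in slot $\tau$ runs through slot $\tau+\theta-1$. The record then disappears unless it has been *pinned*. Registration records are pinned from the start. Algorithm 2 rations the leases of each length, and makes no estimate of how long a record will be needed.

> **Algorithm 2: Leasing at level $k$**
>
> The available lengths are $\theta_j=2^jbr_k$, for $0\le j\le\Lambda$.
> 1. Give each new record the greatest length for which fewer than $b$ level-$k$ leases are running.
> 2. If a record is still current in the last slot of its lease, send a packet to pin it.
> 3. When a pinned record is retired, send a packet to delete it.

### B. Performance analysis

The first lemma shows that retired records never harm the lookup guarantee.

**Lemma 1.** *A level-$k$ record is within distance $4r_k$ of the MT while it is current and at the handover that retires it. If all current records are retained, Algorithm 1 has stretch at most $c_0a^2$ for an absolute constant $c_0$, whichever retired records remain.*

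*Proof.* See Appendix A. □

The next two lemmas bound the cost of removal.

**Lemma 2.** *Sweeping retains all current records and achieves $\mu=34G$ and $s=K+2a^{h-1}G$.*

*Proof.* See Appendix B. □

**Lemma 3.** *Leasing is well defined, retains all current records, and achieves $\mu=24K/b$ and $s=K\big(b(\Lambda+1)+1\big)$.*

*Proof.* See Appendix C. □

**Theorem 1.** *Let $\sigma\ge4c_0$, $\kappa<\infty$ and $0<\mu\le1$. A deterministic protocol with timers achieves $(\sigma,\mu,s)$ with*

$$s=O\!\left(\frac{L^2\log2\kappa}{\mu}\right).\tag{5}$$

*If every handover is by $(1,0)$ or $(0,1)$, then $\mu=0$ is achievable with $s=O(\kappa L)$.*

*Proof.* Take $a=\lfloor\sqrt{\sigma/c_0}\rfloor$. Then $\log a=\Theta(\log\sigma)$ and $K=O(L)$. Lemmas 1 and 3 with $b=\lceil24K/\mu\rceil$ give (5).

For the second claim, any $2r_k$ consecutive positions include one on a level-$k$ line. Each level-$k$ record is thus retired within $3r_k$ handovers. Give every such record, including the initial one, a fixed lease of $3\kappa r_k$ slots. No current record expires. Since writes are at least $r_k$ slots apart, each level has at most $3\kappa$ records. □

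### C. Complexity analysis

A word holds an ID, a coordinate or a counter. Both protocols need $O(1)$ words per record and per packet. The MT keeps $O(K)$ words for sweeping, and $O(s)$ words for tracking leases. Leasing requires each LEOS only to measure elapsed time.

## V. Fundamental Limits and Discussions

### A. Records at every scale

In the next two lemmas, $\sigma$ is an integer and $A=2^{19}\sigma^2$. The protocol may use timers and randomization, and it need only achieve $(\sigma,\mu,s)$ on straight trajectories.

**Lemma 4.** *Fix the sojourn times of a straight trajectory and a slot. Let $u_0$ be uniform on the torus and independent of $\omega$. For every integer $\rho\ge1$ with $A\rho\le D/2$, with probability at least $0.9$ the slot ends with a record whose distance from the MT lies in $[\rho,A\rho]$.*

*Proof.* See Appendix D. □

The central lemma shows that each scale must be paid for in either messages or storage.

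**Lemma 5.** *Let $m,g$ be positive integers with $n=mg\ge A$, and let $J=\lfloor\log_{48n}D\rfloor-1\ge1$. If $\kappa\ge2^{mJ}D$, then*

$$0.9\,J\le123\,g\mu+\frac{6As}{n}.\tag{6}$$

*For hard-state protocols, (6) holds for every $\kappa\ge1$.*

*Proof.* See Appendix E. □

### B. The optimal tradeoff

**Theorem 2.** *Every protocol has $s=\Omega(L)$. There is an absolute constant $C$ such that, whenever $\sigma\ge C$ and $s\ge CL$, the infimum $\mu^*$ of the update costs achievable by hard-state protocols satisfies*

$$1+\mu^*=\Theta\!\left(1+\frac{\log D}{\log(\sigma+s/\log D)}\right).\tag{7}$$

*The upper bound is deterministic and holds on all trajectories. The lower bounds hold for randomized protocols, even on straight trajectories with unit sojourns.*

*Proof.* For the lower bounds, round $\sigma$ up to an integer. Apply Lemma 4 with $\rho=(2A)^j$ for $0\le j<\lfloor\log_{2A}D\rfloor$. The resulting distance ranges are disjoint and exclude the serving LEOS. Hence $s\ge1+0.9\lfloor\log_{2A}D\rfloor=\Omega(L)$.

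Next, let $n$ be the smallest power of two satisfying $n\ge45A(1+s/\log D)\log(48n)$. Then

$$n=\Theta\big(\sigma^2(1+s/\log D)\log H\big),\qquad\log(48n)=\Theta(\log H).\tag{8}$$

Define $J$ as in Lemma 5. If $J<1$, then $\log D=O(\log H)$ and the lower bound in (7) is trivial. Otherwise $J\ge\log D/(3\log(48n))$, so $6As/n\le0.4J$. Whenever Lemma 5 applies, it therefore gives

$$\mu\ge\frac{J}{246g}.\tag{9}$$

Taking $g=1$ and $m=n$ proves the lower bound in (7).

For the upper bound, choose $a$ as in Theorem 1 and take $C$ large enough that $s\ge3K$. Let $h$ be the largest integer with $3Ka^{h-1}\le s$. By Lemmas 1 and 2, sweeping meets the stretch and storage constraints. Since $a^h\ge\max\{a,s/(3K)\}$ and $K\le2\log D$, we have $h\log a=\Omega(\log H)$. The update cost is at most $34\big(2+\log D/(h\log a)\big)$, as required. □

The same lemma limits what timers can accomplish.

**Theorem 3.** *If $\kappa\ge D^2$, then every protocol achieving $(\sigma,\mu,s)$, with or without timers, satisfies*

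$$1+\mu=\Omega\!\left(\frac{\log D}{\log H}\,\min\left\{1,\frac{\log\kappa}{\sigma^2(s+\log D)}\right\}\right).\tag{10}$$

*In particular, when $\kappa=\infty$, Theorem 2 also gives the optimal update cost for protocols with timers.*

*Proof.* Use $n$ and $J$ from the preceding proof. Again we may assume $J\ge1$. Since $J\le\log D\le\frac12\log\kappa$, there is a largest power of two $m\ge1$ not exceeding $\min\{n,\log\kappa/(2J)\}$. Put $g=n/m$. Then $2^{mJ}D\le\kappa$, and (9) yields

$$\mu\ge\frac{Jm}{246n}\ge\frac1{492}\min\left\{J,\frac{\log\kappa}{2n}\right\}.$$

Substituting (8) and the lower bound on $J$ proves (10). □

**Corollary 1.** *Fix sufficiently large constants $\sigma$ and $\mu$, and let $D\to\infty$. The least storage for hard-state protocols is $D^{\Theta(1/\mu)}$. With timers, the least storage $s^*$ satisfies*

$$\log s^*=\Theta\big(\log\log D+\log\min\{D,\log2\kappa\}\big),\tag{11}$$

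*with constants depending on $\sigma$ and $\mu$. If $D^2\le\kappa\le D^{O(1)}$, then $s^*$ lies between $\Omega(\log^2D/\log\log D)$ and $O(\log^3D)$.*

*Proof.* The first claim rearranges (7). The upper bounds on $s^*$ follow by taking the better of sweeping and leasing.

The bound $s^*=\Omega(\log D)$ proves the lower bound in (11) when $\kappa<D^2$. For larger $\kappa$, (10) implies that either $H=D^{\Omega(1)}$ or $(s^*+\log D)\log H=\Omega(\log D\log\kappa)$. The remaining lower bounds follow from these alternatives. □

### C. Discussion

Satellite motion forces handovers even on a motionless MT, but it also bounds every sojourn. The second effect can remove the directory traffic caused by the first. On a straight trajectory with constant $\kappa$, constant stretch and $\Theta(\log D)$ records, hard state needs $\Theta(\log D)$ transmissions per handover, whereas leases need none. Theorem 1 preserves nearly all of this saving on arbitrary paths, at polylogarithmic storage.

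These results are scaling laws. Their constants have not been optimized, and we make no numerical claim for existing constellations. The model excludes link failures, polar seams, handovers between nonadjacent satellites and joint coding of different MTs' records or messages. The lookup lower bound concerns transmissions, since flooding can attain minimum latency without any directory.

## VI. Conclusions

We have determined, up to constant factors, the hard-state tradeoff among update cost, lookup cost and storage on a satellite torus. Records can be written for free, and the unavoidable signalling comes from keeping their number small. When sojourns are bounded by a polynomial in $D$, rationed leases reduce the storage needed for constant overheads from polynomial to polylogarithmic. The exact tradeoff with timers remains open. For $D^2\le\kappa\le D^{O(1)}$ and constant overheads, our storage bounds differ by a factor of $O(\log D\log\log D)$.

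## Appendix

### A. Proof of Lemma 1

Consider a level-$k$ record written at handover $t$. It lies on $u_t$, or within $r_k/2$ of $u_t$ if it was placed at registration. The next $r_k$ handovers move the MT by at most $r_k$.

If the record is still current after them, then until its retirement the MT stays strictly inside one cell bounded by level-$k$ lines. This stage, including the retiring handover, displaces the MT by at most $2r_k$. The distance bound follows.

The square scanned at level $k$ meets $O(a)$ lines, each in a segment of length $O(r_{k+1})$. One packet can scan these segments and move to the new center at cost $O(a^2r_k)$. Summing over levels, attempt $q$ costs $O(a^2r_q)$, including its return journey.

Suppose that the level-$k$ scan starts within distance $4r_{k+1}$ of the MT. The current level-$k$ record is then within $4r_{k+1}+4r_k\le6r_{k+1}$ of the center. It is found, and it is selected because it is the newest of its level. The next center is therefore within $4r_k$ of the MT.

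The current level-$0$ record is on the serving LEOS. By induction, attempt $q$ succeeds whenever $d(w,u)\le r_{q+1}$. Such a $q<K$ exists because $d(w,u)\le D\le r_K$. For $w\ne u$, the least such $q$ has $r_q\le d(w,u)$. The attempts up to this one cost $O(a^2d(w,u))$ in total. If $w=u$, no search is needed.

### B. Proof of Lemma 2

Consider a batch with sweep period $R$. Between sweeps, each of its levels $k$ retires at most $R/r_k$ records. These numbers sum to at most $2a^{h-1}$. Adding the $K$ current records gives the storage bound.

At a sweep, the list consists of the newly written records followed by the survivors of the previous sweep, or of registration. The new records lie, in reverse order, on the last $R$ steps of the trajectory. Visiting them and continuing to the MT's position at the previous sweep costs at most $R$.

There is one survivor per level, within $4r_k$ of that position. Visiting the survivors in any order costs at most $\sum_k8r_k\le16R$. Thus a round trip along the list costs at most $34R$, or $34$ per handover for each batch.

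On the outward trip, the packet recognizes retired records by carrying a bit mask of the levels already seen, and it reverses the list pointers. On the return trip, it deletes the retired records and relinks the others. Both operations use $O(1)$ words.

### C. Proof of Lemma 3

Fix a level $k$. Its writes are at least $r_k$ slots apart. At a new write, at most $b-1$ earlier leases of length $\theta_0=br_k$ can be running, so some length is always available.

At most $b$ leases of each length run at once, and only the current record can remain pinned. This proves the storage bound. Step 2 ensures that no current record disappears.

Call a record an *overrun* if step 2 pins it. By Lemma 1, pinning and deleting it cost at most $8r_k$ together. An overrun with lease $\theta_j$ is current for at least $\theta_j$ slots, and different records are current during disjoint periods.

Suppose that $j<\Lambda$. When such an overrun was written, $b$ leases of length $\theta_{j+1}$ were running. Charge $1/b$ to each of them. A lease of length $\theta_{j+1}=2\theta_j$ is charged at most twice, because the overruns charging it are written at least $\theta_j$ slots apart. There are at most $N/r_k$ leases altogether, so there are at most $2N/(br_k)$ overruns with $j<\Lambda$.

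The trajectory lasts at most $\kappa(N+1)$ slots, while $\theta_\Lambda\ge\kappa br_k$. Hence there are at most $(N+1)/(br_k)$ overruns with $j=\Lambda$.

Apart from installing and deleting its registration record, the level costs at most $24(N+1)/b$. Summing over the $K$ levels completes the proof.

### D. Proof of Lemma 4

Set $r=8000\sigma\rho$ and $Q=40\sigma r$, so that $2r+Q<A\rho\le D/2$. The serving LEOS $u$ is uniform and independent of $\omega$. Choose $w$ uniformly from the square of half-side $r$ about $u$.

By (1) and Markov's inequality, the lookup from $w$ costs at most $Q$ with probability at least $19/20$. Such a lookup cannot use the remote server.

Consider also the *blank run* of this lookup, in which all LEOSs are blank and neither the MT nor the server is present. Order its transmissions by round. Let $W$ consist of $w$ and the endpoints of the first $Q$ transmissions, or of all transmissions if there are fewer. The set $W$ is connected and depends only on $w$ and $\omega$.

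If the real lookup costs at most $Q$, then $W$ contains a record. Otherwise, induction on rounds would show that the real and blank runs coincide and contact only nodes of $W$. They would then never reach the nonblank node $u$.

A walk of at most $2Q$ steps visits all of $W$. Taking every $\rho$-th node of the walk covers the $\rho$-neighborhood of $W$ by at most $3Q/\rho$ balls of radius $2\rho$. Each ball has at most $13\rho^2$ nodes. Given $w$ and $\omega$, the node $u$ is uniform in the square of half-side $r$ about $w$. Therefore

$$\mathbb P\{d(u,W)\le\rho\}\le\frac{39Q\rho}{4r^2}<\frac1{20}.$$

With probability at least $0.9$, the set $W$ thus contains a record and lies at distance greater than $\rho$ from $u$. Every node of $W$ is within $2r+Q<A\rho$ of $u$, which proves the lemma.

### E. Proof of Lemma 5

A hard-state protocol behaves identically for all sojourn times. Its guarantees for unit sojourns therefore extend to arbitrary sojourns, and it suffices to prove the first assertion.

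We compare an execution in which the MT pauses with one in which it moves on. If both use few messages, a record needed during the pause forces storage in the other execution.

*1) The random trajectory.* For $j\ge1$, put $\rho_j=(48n)^j$ and $R_j=3n\rho_j$. Then $\rho_{j+1}=16R_j$ and $16R_J\le D$. Take a straight trajectory with uniform $u_0$, whose number of positions is a multiple of $R_J$.

For each $1\le j\le J$, divide the positions into consecutive *$j$-frames* of length $R_j$. Number the positions of a frame from $0$. Its *checkpoints* are the $n$ multiples of $\rho_j$ in $[n\rho_j,2n\rho_j)$. Split them, in order, into $m$ groups of $g$. Checkpoints of different scales are distinct, and a higher-scale checkpoint can occur only at position $0$ of a $j$-frame.

Each position has a basic sojourn of one slot. Independently for each group, with probability $1/2$ add a pause at one uniformly chosen checkpoint. In group $i\in\{1,\dots,m\}$ of a $j$-frame, this pause lasts

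$$P_{j,i}=2^{m-i}U_j,\qquad\text{where }U_j=2^{m(j-1)}R_j.$$

Excluding pauses of scale $j$ or higher, a $j$-frame lasts at most $U_j$ slots. This is immediate for $j=1$. The scale-$j$ pauses add at most $(2^m-1)U_j$, and $48n\cdot2^mU_j=U_{j+1}$, so the claim follows by induction. In particular, every sojourn is at most $2^{mJ}D\le\kappa$.

If group $i$ has no pause, then the time from any of its checkpoints to the end of the frame is at most

$$U_j+\sum_{i'>i}P_{j,i'}=P_{j,i}.\tag{12}$$

*2) Accounting by zones.* At any time, *zone $j$* consists of the LEOSs whose distance from the MT lies in $[\rho_j/2,8R_j)$. The zones are disjoint. Charge each inter-satellite transmission to the zone of its sender, if there is one. For each server message, charge $R_j$ to every zone $j$. Since $\sum_jR_j\le D/2$, the charges do not exceed the actual cost.

Let $\mu_j$ be the expected charge to zone $j$ per position. Let $s_j$ be the expected number of records in zone $j$ at the end of a position's first slot, averaged over all positions. By (2) and (3), as the trajectory grows,

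$$\sum_j\mu_j\le\mu+o(1),\qquad\sum_js_j\le s.\tag{13}$$

*3) Cuts around a checkpoint.* Fix a $j$-frame, and write $\rho=\rho_j$ and $R=R_j$. Use coordinates in which its positions are $(0,0),\dots,(R-1,0)$. Let $\mathcal B=\{(x,y):|x|+|y|\le3R\}$. Since $16R\le D$, distances within $\mathcal B$ are planar hop distances.

For a checkpoint $(z,0)$, define

$$f_z^\pm(x,y)=|y|\pm(x-z).$$

The distance from the checkpoint equals $\max\{f_z^+,f_z^-\}$. Along each edge, each of $f_z^+$, $f_z^-$ and $|x|+|y|$ changes by exactly one. For such a function $f$ and an integer $\alpha$, the *cut* $(f,\alpha)$ consists of the edges in $\mathcal B$ joining the values $\alpha$ and $\alpha+1$.

Assign four families of $\rho/2$ disjoint cuts to $z$, two for each sign:

$$(f_z^\pm,\alpha)\ \text{ for }\ \tfrac\rho2\le\alpha<\rho,\qquad (f_z^\pm,\beta)\ \text{ for }\ A\rho\le\beta<A\rho+\tfrac\rho2.$$

Checkpoints differ by multiples of $\rho$. Each edge consequently belongs to at most four families over all checkpoints of the frame.

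Let $X$ be the charge to zone $j$ during the frame. Let $X_z$ count the zone-$j$ transmissions during the frame that cross a cut assigned to $z$. Let $Y_z$ be the charge to zone $j$ during the pause at $z$, with $Y_z=0$ if there is no such pause. Then

$$\sum_zX_z\le4X,\qquad\sum_zY_z\le X.\tag{14}$$

*4) Witnesses.* Fix a position $p\in[0,n\rho)$ and put $p'=p+2n\rho$. Let $S_p$ and $S_{p'}$ be the numbers of zone-$j$ records at the end of the first slots at these positions.

Call $z$ *witnessed* if at least one of the following holds:

- At the end of the first slot at $p$, some record in $\mathcal B$ has $f_z^+\in(\rho/2,A\rho+\rho/2]$.
- At the end of the first slot at $p'$, some record in $\mathcal B$ has $f_z^-\in(\rho/2,A\rho+\rho/2]$.

Because $p<z<p'$, the relevant function is nonpositive at the MT. A witnessing record is thus at distance between $\rho/2$ and $4R$ from the MT, and lies in zone $j$. At either time, one record witnesses at most $A$ checkpoints. Hence

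$$\#\{z:z\text{ is witnessed}\}\le A(S_p+S_{p'}).\tag{15}$$

*5) Two executions.* Fix a checkpoint $z$. Let $\mathcal E$ be the execution in which its group has no pause, and let $\mathcal E'$ be the one in which that group pauses at $z$. Use the same $\omega$, $u_0$ and remaining pause choices in both.

Let $\tau_0$, $\tau$ and $\tau_1$ be the first slots at $p$, $z$ and $p'$ in $\mathcal E$. The executions agree through slot $\tau$. By (12), in $\mathcal E'$ the MT is still at $z$ in slot $\tau_1$.

Apply Lemma 4 conditionally on the pause choices. With probability at least $0.9$, slot $\tau_1$ of $\mathcal E'$ ends with a record on some node $v$ at distance in $[\rho,A\rho]$ from the checkpoint. We claim that $z$ is then witnessed in $\mathcal E$, provided that

$$X_z(\mathcal E)<\rho/4,\qquad X(\mathcal E)<R,\qquad Y_z(\mathcal E')<\rho/4.\tag{16}$$

Under (16), there is no server message during the frame in $\mathcal E$ or during the pause in $\mathcal E'$. Moreover, each of the four families of $z$ contains a cut crossed by none of the zone-$j$ transmissions in these two periods. Denote the chosen values by $\alpha^\pm$ and $\beta^\pm$. Among the $2R$ cuts $(|x|+|y|,\zeta)$ with $R\le\zeta<3R$, there is likewise an uncrossed one. Define

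$$\Omega^\pm=\{(x,y):\alpha^\pm<f_z^\pm(x,y)\le\beta^\pm,\ |x|+|y|\le\zeta\}.$$

Since $z+A\rho\le R$, the node $v$ belongs to $\Omega^+$ or $\Omega^-$.

Every edge leaving $\Omega^\pm$ belongs to a chosen cut, and both its endpoints have $f_z^\pm\ge\rho/2$. While the MT is in the frame at a position with $f_z^\pm\le0$, it is outside $\Omega^\pm$, and any transmission on such an edge is charged to zone $j$. In the two periods considered, no message therefore enters or leaves $\Omega^\pm$ at those times.

Suppose that $v\in\Omega^-$. During slots $\tau+1,\dots,\tau_1$, the MT has $f_z^-\le0$ in both executions. The region $\Omega^-$ starts in the same state and is isolated in both, with the same clock and random string. It evolves identically. Thus $v$ holds a record at the end of slot $\tau_1$ in $\mathcal E$, and witnesses $z$.

Suppose instead that $v\in\Omega^+$. During slots $\tau_0,\dots,\tau_1$ of $\mathcal E'$, the MT has $f_z^+\le0$. These slots are either shared with $\mathcal E$ or part of the pause, so $\Omega^+$ is isolated throughout. An isolated blank region stays blank. Hence $\Omega^+$ already contained a record at the end of slot $\tau_0$. This record is also present in $\mathcal E$, and witnesses $z$. The claim is proved.

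*6) Summation.* The laws of $\mathcal E$ and $\mathcal E'$ are those of the original execution conditioned on events of probability $1/2$ and $1/(2g)$, respectively. Applying Markov's inequality to (16) gives, in the original execution,

$$2\,\mathbb P\{z\text{ is witnessed}\}\ge0.9-\frac{8\,\mathbb EX_z}{\rho}-\frac{2\,\mathbb EX}{R}-\frac{8g\,\mathbb EY_z}{\rho}.$$

Sum over the $n$ checkpoints, and use (14), (15) and $R=3n\rho$:

$$0.9\,n\le\frac{41g\,\mathbb EX}{\rho}+2A\,\mathbb E[S_p+S_{p'}].$$

Divide by $n$ and average over $p$ and over all $j$-frames. The positions $p$ and $p'$ range over the first and last thirds of each frame, so the average of $\mathbb E[S_p+S_{p'}]$ is at most $3s_j$. We obtain

$$0.9\le123\,g\mu_j+\frac{6As_j}{n}.$$

Summing over $j$, applying (13) and letting the length of the trajectory tend to infinity proves (6).

## References

[1] H. He, C. Qin, S. Chen, X. Jiang, J. Yang, and L. Hanzo, "Sparse bandit learning based location management for space-ground integrated networks," *IEEE Trans. Veh. Technol.*, 2023.

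[2] T. Darwish, G. K. Kurt, H. Yanikomeroglu, G. Lamontagne, and M. Bellemare, "Location management in Internet protocol-based future LEO satellite networks: A review," *IEEE Open J. Commun. Soc.*, vol. 3, pp. 1035–1062, 2022.

[3] "SkyCastle: Taming LEO mobility to facilitate seamless and low-latency satellite Internet services," arXiv:2407.06623, 2024.

[4] B. Awerbuch and D. Peleg, "Online tracking of mobile users," *J. ACM*, vol. 42, no. 5, 1995.

[5] J. Li, J. Jannotti, D. S. J. De Couto, D. R. Karger, and R. Morris, "A scalable location service for geographic ad hoc routing," in *Proc. ACM MobiCom*, 2000.

[6] I. Abraham, D. Dolev, and D. Malkhi, "LLS: A locality aware location service for mobile ad hoc networks," in *Proc. DIALM-POMC*, 2004.

[7] R. Flury and R. Wattenhofer, "MLS: An efficient location service for mobile ad hoc networks," in *Proc. ACM MobiHoc*, 2006.

[8] R. Sarkar and J. Gao, "Differential forms for target tracking and aggregate queries in distributed networks," in *Proc. ACM MobiCom*, 2010.

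[9] M. Grossglauser and M. Vetterli, "Locating nodes with EASE: Last encounter routing in ad hoc networks through mobility diffusion," in *Proc. IEEE INFOCOM*, 2003.

[10] N. Alon, G. Kalai, M. Ricklin, and L. Stockmeyer, "Lower bounds on the competitive ratio for mobile user tracking and distributed job scheduling," *Theor. Comput. Sci.*, vol. 130, no. 1, 1994.

[11] D. D. Clark, "The design philosophy of the DARPA Internet protocols," in *Proc. ACM SIGCOMM*, 1988.

[12] C. Gray and D. Cheriton, "Leases: An efficient fault-tolerant mechanism for distributed file cache consistency," in *Proc. ACM SOSP*, 1989.

[13] P. Ji, Z. Ge, J. Kurose, and D. Towsley, "A comparison of hard-state and soft-state signaling protocols," in *Proc. ACM SIGCOMM*, 2003.

[14] D. C. Llewellyn, C. Tovey, and M. Trick, "Local optimization on graphs," *Discrete Appl. Math.*, vol. 23, no. 2, 1989.
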